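# Can a numerical problem be made identifiable without causing ill-conditioning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underdetermined system $F(x,y)=0$ is usually made well-posed by imposing extra constraints on the output $y$. Dewaele and Vannieuwenhoven showed that the latent condition number of the system is a lower bound for the condition number of every problem obtained in this way. We prove a converse for polynomial systems. Suppose that the system is solvable over a ball of inputs and that, at all of these solutions, $\partial F/\partial y$ is surjective and the latent condition number is at most $K$. Then a smooth choice of solution with condition number at most $CK$ exists on the whole interior of the ball, where $C$ depends only on the degree and the number of variables. In particular, a polynomial submersion whose Jacobian has a uniformly bounded pseudoinverse has a Lipschitz right inverse. We also give versions for semialgebraic problems with bounded solutions on nonconvex domains, provided that some continuous choice of solution exists. Our constant $C$ is not explicit. We show that it must grow at least exponentially with the number of unknowns, and that no such constant exists for analytic systems.

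## 1 Introduction

A numerical problem is a set $\mathcal P$ of pairs $(x,y)$ in which $y$ is an acceptable output for the input $x$. Often a continuum of outputs is acceptable, as in the following examples.

- An orthonormal basis of a subspace and an orthogonal Tucker decomposition of a tensor are determined only up to orthogonal transformations.
- The decompositions of a tensor into sufficiently many rank-one terms form a set of positive dimension, even after the scalings of the factors are removed.
- A robot arm with redundant joints reaches a typical target in infinitely many ways.

A deterministic algorithm returns one output per input, so it adds constraints to the problem, explicitly or not. We call a map $H$ with $(x,H(x))\in\mathcal P$ a *solution map*, and a smooth solution map a *refinement*. Its graph is an identifiable problem, meaning one with a unique output per input, and its condition number is $\kappa[H](x)=\|DH(x)\|$.

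Dewaele and Vannieuwenhoven [7] assigned a *latent condition number* to the underdetermined problem itself. For a system $F(x,y)=0$ of constant rank it is $\kappa_\star=\|(\partial F/\partial y)^\dagger\,\partial F/\partial x\|$, and every refinement satisfies

$$\kappa[H](x)\ \ge\ \kappa_\star(x,H(x)). \tag{1.1}$$

When the left-hand side is much larger than the right-hand side, they attribute the difference to the added constraints. This diagnosis leaves open whether better constraints exist. The question we study is: *if $\kappa_\star$ is small throughout a region, is there one refinement that is well-conditioned throughout that region?*

For a linear system $Ay=x$ of full row rank, $H(x)=A^\dagger x$ gives equality in (1.1). For a nonlinear system with $\kappa_\star\le K$ and a known solution $(x_0,y_0)$, one can try to imitate this in three ways.

1. Take the solution nearest to $y_0$. This is the canonical solution map of [7], and it gives equality in (1.1) at $x_0$. However, $K$ says nothing about the size of its domain. The equation $(y_1-x)^2+y_2^2=\varepsilon^2$ has $\kappa_\star\le1$, but the solution nearest to $(\varepsilon,0)$ jumps at $x=\varepsilon$.
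2. Integrate $\dot y=-(\partial F/\partial y)^\dagger(\partial F/\partial x)\dot x$ along rays from $x_0$. The derivative along the rays is at most $K$. The derivative across them depends on the second derivatives of $F$.
3. Impose the same differential equation in all directions. This system is overdetermined, and solving it requires an integrability condition [18].

The difficulty is not specific to these methods. In Section 5 we give an analytic system on $\mathbb R^2$ with $\kappa_\star\le\sqrt2$ that has refinements, all of which have unbounded condition number. Our main result says that polynomial systems cannot behave like this.

**Theorem 1.1** (polynomial version of Theorem 3.2). *For all $m,n,d$ there is a constant $C=C(m,n,d)$ with the following property. Let $F\colon\mathbb R^m\times\mathbb R^n\to\mathbb R^k$ be a polynomial map of degree at most $d$ with $F(x_0,y_0)=0$. Let $K>0$ and $0<r\le\infty$. Assume that $\partial F/\partial y$ is surjective and $\kappa_\star\le K$ at every zero of $F$ with*

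$$\|x-x_0\|\le r\quad\text{and}\quad\|y-y_0\|\le3Kr .$$

*Then there is a smooth map $H$ on $\{x:\|x-x_0\|<r\}$ such that $H(x_0)=y_0$ and, everywhere on this set,*

$$F(x,H(x))=0\quad\text{and}\quad\kappa[H](x)\le CK .$$

The constant does not depend on $r$, on the coefficients of $F$, or on the curvature of the solution sets. Thus Theorem 1.1 is an implicit function theorem for underdetermined systems in which first derivatives alone control both the domain and the condition number. For $r=\infty$ it gives an underdetermined counterpart of Hadamard's global inverse function theorem.

**Corollary 1.2.** *Let $\Phi\colon\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most $d$ such that $D\Phi(y)$ is surjective and $\|D\Phi(y)^\dagger\|\le K$ for all $y$. Then $\Phi$ has a smooth right inverse $\mathbb R^m\to\mathbb R^n$ with Lipschitz constant at most $C(m,n,d)K$.*

Many problems are posed on the complement of an ill-posed locus, with a condition number bounded by the reciprocal distance to that locus [4, 5]. On such a domain there may be no continuous solution map. For example, finding a unit vector orthogonal to $x\in\mathbb R^3\setminus\{0\}$ has $\kappa_\star=1/\|x\|$, but the hairy ball theorem rules out a continuous choice. The next result shows that, in this setting, there are no obstructions besides the topological ones. Regular problems and complexity are defined in Definitions 2.1 and 3.1.

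**Theorem 1.3.** *Let $\delta\colon\mathbb R^m\to[0,\infty)$ be semialgebraic and $1$-Lipschitz, and let $\mathcal X=\{\delta>0\}$. Let $\mathcal P$ be a regular semialgebraic problem that is closed in $\mathcal X\times\mathbb R^n$ and on which $\|y\|\le1$ and $\kappa_\star(x,y)\le1/\delta(x)$. If $\mathcal P$ has a continuous solution map on $\mathcal X$, then it has a refinement with*

$$\kappa[H](x)\le C/\delta(x)\quad\text{for all }x\in\mathcal X,$$

*where $C$ depends only on the complexity of $\mathcal P$ and $\delta$.*

These are existence results. The proof gives no explicit value of $C$, and we do not claim that $H$ is semialgebraic or cheap to evaluate. A large constant is unavoidable: Proposition 5.3 shows that $C(2,4l+7,d)\ge d^{\,l}/24$ for $d\ge2$ and $l\ge1$.

### 1.1 Notation

Norms are Euclidean for vectors and spectral for matrices. The closed ball of radius $r$ about $p$ is $B(p,r)$, the $j$th largest singular value is $\sigma_j$, and $\alpha_+=\max\{\alpha,0\}$. Tangent and normal spaces are $T_pM$ and $N_pM$. Smooth means $C^\infty$, and submanifolds are embedded. A map on an open set is *locally $L$-Lipschitz* if it is $L$-Lipschitz on every ball in that set.

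### 1.2 Summary of contributions and outline

Section 2 recalls the latent condition number and discusses earlier work. The central contribution is Theorem 3.2, which replaces a continuous choice of solution by a Lipschitz one with a uniform constant. The results above are deduced from it in Section 3, and it is proved in Section 4. Section 5 contains the lower bounds.

## 2 Known theory of latent condition

**Definition 2.1.** Let $\mathcal X\subseteq\mathbb R^m$ be a smooth submanifold. A *regular problem* is a smooth submanifold $\mathcal P\subseteq\mathcal X\times\mathbb R^n$ whose projection to $\mathcal X$ is a submersion. Its *latent condition number* is

$$\kappa_\star(x,y)=\max_{\dot x\in T_x\mathcal X,\ \|\dot x\|\le1}\ \min\{\|\dot y\|:(\dot x,\dot y)\in T_{(x,y)}\mathcal P\}.$$

The feasible constant-rank equations of [7], with inputs and outputs in submanifolds of Euclidean spaces, define regular problems [6, Proposition 5]. For them, this definition agrees with the formula in the introduction. We use two standard constructions.

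*Projection.* Let $\nu(x,y)$ be the solution for the input $x$ that is nearest to $y$. By the tubular neighbourhood theorem with parameters, $\nu$ is well defined and smooth near $\mathcal P$. At points of $\mathcal P$, the derivative $\partial\nu/\partial y$ is an orthogonal projection, and $\|\partial\nu/\partial x\|=\kappa_\star$ by the main theorem of [7].

*Least-norm lifting.* For a submanifold $M\subseteq\mathbb R^N$ and a matrix $A\in\mathbb R^{j\times N}$, define the relatively open set

$$M_A=\{p\in M:\ \sigma_j(A|_{T_pM})>1\}.$$

A Lipschitz path $u$ in $\mathbb R^j$ is lifted to $M_A$ by solving $\dot p=(A|_{T_pM})^\dagger\dot u$. The lift satisfies $A\dot p=\dot u$ and $\|\dot p\|\le\|\dot u\|$, and it exists for as long as it stays in a compact subset of $M_A$. It depends continuously on its starting point and on $u$, for uniform convergence of paths with a common Lipschitz constant.

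### 2.1 Related work

The inequality (1.1) and the notion of an optimal refinement at a single point come from [7]. Dewaele [6] extended the latent condition number to problems with eliminated variables. Both papers concern infinitesimal perturbations of one input.

For square systems, Corollary 1.2 is Hadamard's theorem [10], which holds for all $C^1$ maps with $C=1$. For underdetermined systems, Rabier [17] showed that uniform surjectivity of the derivative makes a map a fibre bundle; see [9] for a survey. This gives right inverses without bounds on their derivatives. Theorems of Bartle–Graves type give continuous selections that satisfy a Lipschitz estimate at one base point [8, Chapter 5]. The quantitative implicit function theorem of Azzam and Schul [1] straightens the fibres of a Lipschitz map on a large subset of its domain. These theories apply to general smooth maps, for which the conclusion of Theorem 1.1 is false by Proposition 5.2.

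In semialgebraic geometry, Lipschitz stratifications [15] and Lipschitz triangulations [19] trivialise a family of sets over the pieces of a partition of the parameter space. Here we need a single map that crosses all the pieces, with a constant independent of the coefficients. We are not aware of an earlier result of this kind.

Two ideas in our proof have precedents in that literature. Lemma 4.3 follows the principle that a semialgebraic set is nearly invariant in some direction away from a smaller set, which can be found using polar varieties [15]; see also [11]. The first step of Lemma 4.6 removes the steepness of a map by reparametrising its domain, in the spirit of [14].

## 3 Existence of well-conditioned refinements

**Definition 3.1.** A semialgebraic subset of $\mathbb R^N$ has *complexity* at most $\Delta$ if $N\le\Delta$ and the set is a Boolean combination of at most $\Delta$ polynomial inequalities of degree at most $\Delta$. The complexity of a map is that of its graph. No restriction is placed on the coefficients.

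In the main theorem, the inputs are parametrised by a map $f$, and the problem needs to be well-conditioned only in a tube around a rough guess $g$ of the solution.

**Theorem 3.2.** *Let $\mathcal P\subseteq\mathcal X\times\mathbb R^n$ be a regular problem and let $K,L>0$. Let $g\colon\mathbb R^a\to\mathbb R^n$ and $w_0\colon\mathbb R^a\to[0,\infty)$ be $KL$-Lipschitz, let $\Omega=\{w_0>0\}$, and let $f\colon\Omega\to\mathcal X$ be locally $L$-Lipschitz. Suppose that $\mathcal X,\mathcal P,f,g,w_0$ are semialgebraic of complexity at most $\Delta$, and that the following hold.*

1. *The set*
$$\mathcal T=\{(t,y)\in\Omega\times\mathbb R^n:\ (f(t),y)\in\mathcal P,\ \|y-g(t)\|\le2w_0(t)\}$$
*is closed in $\Omega\times\mathbb R^n$, and $\kappa_\star(f(t),y)\le K$ on it.*
2. *There is a continuous map $s_0\colon\Omega\to\mathbb R^n$ with $(f(t),s_0(t))\in\mathcal P$ and $\|s_0(t)-g(t)\|<w_0(t)$ for all $t$.*

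*Then $\mathcal T$ contains the graph of a locally $CKL$-Lipschitz map $s\colon\Omega\to\mathbb R^n$, where $C$ depends only on $\Delta$.*

Passing from Lipschitz maps to smooth ones costs only an absolute factor.

**Lemma 3.3.** *Let $\mathcal P$ be a regular problem over an open set $\mathcal X\ni x_0$, and let $\Lambda\colon\mathcal X\to(0,\infty)$ be continuous. Let $s$ be a locally Lipschitz solution map with $\|Ds\|\le\Lambda$ almost everywhere and $\kappa_\star(x,s(x))\le\Lambda(x)$. Then there is a refinement $H$ with $H(x_0)=s(x_0)$ and $\|DH\|\le6\Lambda$.*

*Proof.* On a neighbourhood $V$ of the graph of $s$, we have $\|\partial\nu/\partial x\|<2\Lambda$ and $\|\partial\nu/\partial y\|<2$. Glue sufficiently fine local mollifications of $s$ by a partition of unity, after shifting those used at $x_0$ so that they equal $s(x_0)$ there. This gives a smooth $u$ with graph in $V$, $u(x_0)=s(x_0)$ and $\|Du\|\le2\Lambda$. Set $H(x)=\nu(x,u(x))$. ∎

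*Proof of Theorem 1.1 and Corollary 1.2.* Let $\mathcal P$ be the set of zeros of $F$ at which $\partial F/\partial y$ is surjective. Since $k\le n$, its complexity is bounded in terms of $m,n,d$. Let $f$ be the nearest-point map from $\mathbb R^m$ onto $B(x_0,r)$, and put

$$g=y_0,\qquad w_0=\tfrac32K\|f-x_0\|,\qquad L=\tfrac32 .$$

Then $\Omega=\mathbb R^m\setminus\{x_0\}$ and condition 1 holds. Integrating $\dot y=-(\partial F/\partial y)^\dagger(\partial F/\partial x)\dot x$ from $y_0$ along the segment from $x_0$ to $f(t)$ gives a continuous $s_0$ with $\|s_0-y_0\|\le K\|f-x_0\|$. So condition 2 holds as well.

The map $s$ from Theorem 3.2 tends to $y_0$ at $x_0$, and hence extends to a Lipschitz map on $\mathbb R^m$. Apply Lemma 3.3 on the open ball. For the corollary, take $F(x,y)=\Phi(y)-x$ and $r=\infty$. ∎

*Proof of Theorem 1.3.* Introduce a scale factor as an extra input:

$$\mathcal P'=\{((x,\lambda),\lambda y):\ (x,y)\in\mathcal P,\ \lambda>0\}.$$

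This problem is regular. Its latent condition number is at most $(\lambda^2\kappa_\star(x,y)^2+\|y\|^2)^{1/2}$, which is at most $2$ when $\lambda=\delta(x)$. Theorem 3.2 applies with $f(x)=(x,\delta(x))$, $g=0$, $w_0=2\delta$ and $K=L=2$. It gives a locally $C$-Lipschitz map $s$ such that $s/\delta$ is a solution map of $\mathcal P$. Since $\|s\|\le\delta$, we have $\|D(s/\delta)\|\le(C+1)/\delta$ almost everywhere. Apply Lemma 3.3. ∎

Structured inputs are covered too. Recall that the *reach* of $\mathcal X$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal X$ has a unique nearest point in it.

**Corollary 3.4.** *Let $\mathcal X$ be a compact smooth semialgebraic manifold of reach at least $\tau>0$. Let $\mathcal P$ be a compact regular semialgebraic problem over $\mathcal X$ on which $\|y\|\le1$ and $\kappa_\star\le K$, where $K>0$. If $\mathcal P$ has a continuous solution map, then it has a refinement with $\kappa[H]\le C(K+1/\tau)$, where $C$ depends only on the complexity of $\mathcal X$ and $\mathcal P$.*

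*Proof.* Within distance $\tau/2$ of $\mathcal X$, the nearest-point map onto $\mathcal X$ is smooth and its derivative has norm at most $2$. Pull $\mathcal P$ back along this map, apply Theorem 1.3 with $\delta=\min\{1/(2K),(\tau/2-\operatorname{dist}(\cdot,\mathcal X))_+\}$, and restrict to $\mathcal X$. ∎

## 4 Proof of Theorem 3.2

We maintain an exact, continuous choice of solution that lies within a variable distance $w$ of a Lipschitz map. The aim is to make $w$ smaller than any given $\eta>0$. Every modification may increase the Lipschitz constant, so the number of modifications must not depend on $\eta$.

There are two kinds of modification. The first reduces $w$ by a fixed factor (Lemma 4.6). The second crosses an arbitrarily long range of scales at once, by pushing the solution towards a Lipschitz graph that we call a core (Lemma 4.7). Away from the cores, one more linear function of the solution can be prescribed in a well-conditioned way (Lemma 4.3). The dimension limits how often this can happen, which ends the process.

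### 4.1 Conventions and tools

A quantity is *bounded* if it has an upper bound that depends only on $\Delta$ and on any other bounds assumed in the statement at hand. The letter $C$ denotes bounded constants. A map defined on a whole Euclidean space is *controlled* if it has bounded complexity and a bounded Lipschitz constant. We use the following known facts.

**(F1)** Sets defined from sets of bounded complexity by first-order formulas of bounded length have bounded complexity. Semialgebraic choice, $C^1$ cylindrical cell decomposition, triangulation, Hardt's triviality theorem and the Tietze extension theorem on locally closed sets all turn data of bounded complexity into output of bounded complexity. Triangulations and trivialisations can be made compatible with boundedly many subsets. See [2, Chapters 2 and 9] and [3, Chapters 6–9]. The uniformity follows from the compactness theorem, because these results hold over every real closed field.

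**(F2)** A set of bounded complexity is a union of boundedly many sets of bounded complexity, in each of which any two points $u,u'$ are joined by an arc of length at most $C\|u-u'\|$. This is the quasi-convex decomposition with parameters [12, 13].

**(F3)** For every bound on the complexity there is an integer $k$ such that each subset of $[0,1]^N$ of that complexity and of volume at least $1/4$ contains a cube of the grid of mesh $1/k$. Indeed, its boundary meets only $O(k^{N-1})$ cubes [20, Chapter 5].

**(F4)** A map $u$ of bounded complexity from a subset of $[0,1]^N$ to a ball of radius $r$ is $C^1$ near almost every point of its domain, and $\int\|Du\|\le Cr$. Indeed, each component has boundedly many intervals of monotonicity on each line.

**Lemma 4.1.** *Let $E\subseteq\mathbb R^j\times\mathbb R^l$ have bounded complexity. Suppose that $\|\dot v\|\le C\|\dot u\|$ along every semialgebraic $C^1$ curve $(u,v)$ in $E$. Then $E$ is covered by the graphs of boundedly many controlled maps $\mathbb R^j\to\mathbb R^l$.*

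*Proof.* Decompose $E$ into cylindrical $C^1$ cells. No cell contains a curve with $\dot u=0$ and $\dot v\ne0$. Hence each cell is the graph of a $C^1$ map with bounded derivative over a cell of $\mathbb R^j$. Split the latter cells by (F2). On each piece, every component $\phi$ of the map is $\Lambda$-Lipschitz with $\Lambda$ bounded. Extend it by McShane's formula $u\mapsto\inf_{u'}(\phi(u')+\Lambda\|u-u'\|)$. ∎

We now normalise the data. Rescaling $t$ and $y$ gives $K=L=1$. The nearest-point map onto $\mathcal X$ is smooth on an open neighbourhood of bounded complexity, namely the largest open set on which it is single-valued and $C^1$. Pull $\mathcal P$ back to this neighbourhood. This does not change $\kappa_\star$ over $\mathcal X$. Keep only the open part on which $\kappa_\star<2$, and add $t\in\mathbb R^a$ as a dummy input.

Call the resulting manifold $M\subseteq\mathbb R^N$. From now on, $m$ is the dimension of the enlarged input $(t,x)$, the map $\pi\colon\mathbb R^N\to\mathbb R^m$ is the projection onto it, and $f$ stands for $t\mapsto(t,f(t))$. Since $\kappa_\star<2$, we have $M=M_{3\pi}$. Put

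$$M_f=M\cap\pi^{-1}(f(\Omega)),\qquad\mu(t,x,y)=2w_0(t)-\|y-g(t)\| .$$

The set $M_f$ is locally closed and $\mu$ is $4$-Lipschitz. Condition 1 implies that

$$\{p\in M_f:\mu(p)\ge c\}\ \text{ is closed in }\mathbb R^N\text{ for every }c>0. \tag{4.1}$$

A *lift* is a continuous map $S\colon\Omega\to M$ with $\pi\circ S=f$. We must find a lift with $\mu\circ S\ge0$ and a bounded local Lipschitz constant.

### 4.2 Continuous maps of bounded complexity

Several maps below are first constructed by solving differential equations. The next lemma replaces them by semialgebraic ones.

**Lemma 4.2.** *Let $B$ be a locally closed set, $u\colon B\to\mathbb R^m$ a continuous map and $V$ a relatively open subset of $B\times\mathbb R^N$, all of bounded complexity. If there is a continuous map $\Theta\colon B\to M$ with $\pi\circ\Theta=u$ and graph in $V$, then there is one of bounded complexity.*

*Proof.* Let $O\supseteq M$ be the largest open set on which the projection $\nu$ of the problem $M$ is well defined and continuous. The set

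$$U=\{(b,y):\ (u(b),y)\in O,\ \ (b,u(b),\nu(u(b),y))\in V\}$$

is open in $B\times\mathbb R^n$, has bounded complexity, and contains the graph of a continuous map $s\colon B\to\mathbb R^n$. It suffices to find such a map of bounded complexity.

By Hardt's theorem and triangulation, we may assume that $B$ is a dense union of open simplices of a finite complex of bounded size, and that the part $U_\tau$ of $U$ over each open simplex $\tau\subseteq B$ has a trivialisation $U_\tau\cong\tau\times F_\tau$ of bounded complexity. As $B$ is locally compact, its complement is a subcomplex. After a barycentric subdivision, this subcomplex is full. Call a continuous map $B\to U$ *compatible* if it sends each $\tau$ into $U_\tau$.

*Step 1: a semialgebraic compatible map exists.* Let $\lambda$ be the sum of the barycentric coordinates at the vertices that lie in $B$, so that $B=\{\lambda>0\}$. Retract $B$ onto the compact set $\{\lambda\ge1/2\}$ as follows: where $\lambda<1/2$, rescale those coordinates to have sum $1/2$, and do the same for the remaining ones. This retraction $\varrho$ is semialgebraic and maps each open simplex into itself. Approximate $s$ on the compact set by a polynomial map $\tilde s$ whose graph over that set lies in $U$. Then $(\varrho,\tilde s\circ\varrho)$ is compatible.

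*Step 2: one of bounded complexity exists.* Triangulate $U$ compatibly with the sets $U_\tau$, and label each simplex by its $\tau$. The labelled pair of triangulations of $B$ and $U$ belongs to a finite list that depends only on the complexity bounds. For each entry of this list that admits a semialgebraic compatible map, fix one. By Step 1, our entry does. Transporting the fixed map through the triangulations gives a compatible map $(\phi,\psi)\colon B\to U$ of bounded complexity.

*Step 3: it can be turned into a graph.* For $\alpha\in I=[0,1]$, the map $\phi_\alpha=(1-\alpha)\phi+\alpha\,\mathrm{id}$ sends each $\tau$ into itself. We construct a continuous $\Psi\colon B\times I\to\mathbb R^n$ with

$$\Psi(\cdot,0)=\psi\quad\text{and}\quad(\phi_\alpha(b),\Psi(b,\alpha))\in U .$$

Treat the simplices in order of dimension. Let $B'$ be the union of those already treated, let $\tau$ be the next one, and put $B''=B'\cup\tau$. By Tietze's theorem, extend $\Psi$ from $(B'\times I)\cup(B''\times\{0\})$ to a map $\widetilde\Psi$ on $B''\times I$.

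Let $W$ be the set of $b\in B''$ such that $(\phi_\alpha(b),\widetilde\Psi(b,\alpha))\notin U$ for some $\alpha$. It is disjoint from $B'$. It is closed in $B''$, because $U$ is open and $I$ is compact. Using distance functions, choose a continuous $\theta\colon B''\to I$ of bounded complexity that is $0$ on $W$ and $1$ near $B'$.

For $\alpha\le\theta(b)$, put $\Psi=\widetilde\Psi$. For $b\in\tau$ and $\alpha\ge\theta(b)$, take the point of $U_\tau$ over $\phi_\alpha(b)$ whose $F_\tau$-coordinate equals the one reached at time $\theta(b)$. The result is continuous, since it agrees with $\widetilde\Psi$ near $B'$. There are boundedly many simplices, so $\Psi$ has bounded complexity. The required map is $\Psi(\cdot,1)$. ∎

### 4.3 Where another constraint can be added

For $A\in\mathbb R^{j\times N}$, define the $1$-Lipschitz function

$$\gamma_A(q)=\operatorname{dist}\bigl(q,\ \{\mu\le0\}\cup(M\setminus M_A)\bigr).$$

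It measures the radius around $q$ within which finding $p\in M$ from $Ap$ is a well-conditioned underdetermined problem. A *core* for $A$ is a controlled map $z\colon\mathbb R^j\to\mathbb R^N$ with $Az(u)=u$ for all $u$. We write

$$\rho_z(q)=\|q-z(Aq)\| .$$

**Lemma 4.3.** *Let $A\in\mathbb R^{j\times N}$ have bounded norm and $M_A\neq\emptyset$. There are boundedly many cores $z$ for $A$, and boundedly many matrices $A'\in\mathbb R^{(j+1)\times N}$ of bounded norm with $\ker A'\subseteq\ker A$, such that*

$$\min\Bigl\{\gamma_A(q),\ \min_z\rho_z(q)\Bigr\}\le C\max_{A'}\gamma_{A'}(q)\quad\text{for all }q\in\mathbb R^N .$$

*Proof.* We construct the two lists so that, whenever $0<r<\gamma_A(q)$, either $\gamma_{A'}(q)\ge r$ for some $A'$ or $\rho_z(q)\le Cr$ for some $z$. This implies the inequality.

Fix such $q$ and $r$. Let $\mathcal L$ be the set of $\ell\in[0,1]^N$ for which there are $p\in M\cap B(q,r)$ and $\xi\in\mathbb R^j$ with

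$$\ell+A^T\xi\in N_pM. \tag{4.2}$$

Let $\Pi_p$ be the orthogonal projection onto $T_pM$. Since $p\in M_A$, equation (4.2) gives $\|\xi\|\le\|\Pi_pA^T\xi\|=\|\Pi_p\ell\|\le\sqrt N$. The sets to which we apply (F3) below have complexity bounded independently of $q$ and $r$. So one grid, of mesh $1/k$ with $k$ bounded, serves for all of them.

*Case 1: $\mathcal L$ has volume at most $1/2$.* Some grid cube misses $\mathcal L$. Let $\ell$ be its centre. For every $p\in M\cap B(q,r)$, the distance from $\ell$ to $N_pM+\operatorname{im}A^T$ is at least $1/(2k)$. Hence, for all $\xi\in\mathbb R^j$ and $\alpha\in\mathbb R$,

$$\|\Pi_p(A^T\xi+\alpha\ell)\|\ge\max\bigl\{|\alpha|/(2k),\ \|\xi\|-\sqrt N|\alpha|\bigr\}.$$

Append the row $\ell^T$ to $A$ and multiply by a sufficiently large bounded constant. The resulting matrix $A_\ell$ satisfies $M\cap B(q,r)\subseteq M_{A_\ell}$, so $\gamma_{A_\ell}(q)\ge r$. The matrices $A'$ are the $A_\ell$ for all grid centres $\ell$.

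*Case 2: $\mathcal L$ has volume greater than $1/2$.* Choose a solution $(p(\ell),\xi(\ell))$ of (4.2) of bounded complexity on $\mathcal L$. By (F4) and Markov's inequality, on a subset of volume at least $1/4$ it is locally $C^1$ and satisfies

$$\|Dp(\ell)\|\le Cr,\qquad\|D\xi(\ell)\|\le C .$$

By (F3), this subset contains a grid centre $\ell$. Write $p=p(\ell)$ and $\xi=\xi(\ell)$.

The form $\langle v,dp\rangle$ vanishes on the normal bundle $NM=\{(p,v):v\in N_pM\}$, and so does its exterior derivative. Thus any two tangent vectors $(\dot p,\dot v)$ and $(p',v')$ at a point of $NM$ satisfy $\langle\dot v,p'\rangle=\langle v',\dot p\rangle$. We use this at $(p,\ell+A^T\xi)$.

Take any tangent vector of the form $(\dot p,A^T\dot\xi)$ with $\dot p\ne0$. For the second vector, take the derivative $(p',\ell'+A^T\xi')$ of $\ell\mapsto(p(\ell),\ell+A^T\xi(\ell))$ in the direction $\ell'=\dot p/\|\dot p\|$. The identity becomes $\|\dot p\|=\langle\dot\xi,Ap'\rangle-\langle\xi',A\dot p\rangle$. Therefore, for a bounded constant $C_1$,

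$$\|\dot p\|\le C_1\bigl(\|A\dot p\|+r\|\dot\xi\|\bigr)\quad\text{whenever }(\dot p,A^T\dot\xi)\in T_{(p,\,\ell+A^T\xi)}NM. \tag{4.3}$$

Now regard $r$ as a variable. For each grid centre $\ell$, put

$$E_\ell=\bigl\{\bigl((Ap,\,r\xi,\,r),\,p\bigr):\ p\in M_A,\ \xi\in\mathbb R^j,\ r>0,\ \text{(4.2) and (4.3) hold}\bigr\}.$$

This set has bounded complexity and does not depend on the ball we started from. Along a $C^1$ curve in $E_\ell$ we have $r\dot\xi=(r\xi)^{\textstyle\cdot}-\dot r\xi$ and $\|\xi\|\le\sqrt N$. So (4.3) gives the hypothesis of Lemma 4.1.

It follows that $p=Z(Ap,r\xi,r)$ for one of boundedly many controlled maps $Z$. For our point $p\in B(q,r)$, this gives $\|q-Z(Aq,0,0)\|\le Cr$. Let $z(u)$ be the orthogonal projection of $Z(u,0,0)$ onto $A^{-1}(u)$. Since $M_A\ne\emptyset$, the matrix $A$ is surjective with $\|A^\dagger\|\le1$, so $z$ is a core. As $q\in A^{-1}(Aq)$, we get $\rho_z(q)\le Cr$. ∎

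Given a core $z$, call $p\in M_A$ *critical* if $p-z(Ap)$ is orthogonal to $T_pM\cap\ker A$. These are the critical points of $\rho_z^2$ on the fibres of $A|_{M_A}$.

**Lemma 4.4.** *For each core $z$ there are boundedly many controlled functions $0=r_0\le r_1\le\dots\le r_l$ on $\mathbb R^j$ with the following properties. Every critical point $p$ satisfies $\rho_z(p)=r_i(Ap)$ for some $i$, and $\gamma_A\le\rho_z+r_l\circ A$.*

*Proof.* Let $E$ be the set of pairs $(Ap,\rho_z(p))$ with $p$ critical and $\rho_z(p)>0$. A semialgebraic $C^1$ curve $(u,\rho)$ in $E$ comes from a semialgebraic curve $p$ of critical points. Both $p$ and $z\circ u$ are $C^1$ except at finitely many times. Write $\dot p=v+v'$ with $v\in T_pM\cap\ker A$ and $\|v'\|\le\|\dot u\|$. By criticality,

$$\rho\dot\rho=\bigl\langle p-z(u),\ v'-(z\circ u)^{\textstyle\cdot}\bigr\rangle .$$

Hence $|\dot\rho|\le C\|\dot u\|$, and by continuity this also holds at the exceptional times. Apply Lemma 4.1 to $E$. Take the positive parts of the resulting functions, add $0$ and $\gamma_A\circ z$ to the list, and sort the list pointwise. The last inequality holds because $\gamma_A$ is $1$-Lipschitz. ∎

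### 4.4 Approximately Lipschitz lifts

**Definition 4.5.** A controlled function $\omega\colon\mathbb R^N\to\mathbb R$ with $\omega\le\mu$ is *resolved* if there are a lift $S$, a map $G\colon\Omega\to\mathbb R^N$ with $\pi\circ G=f$, and a function $w\colon\Omega\to(0,\infty)$ such that

- (a) $G$ and $w$ are locally Lipschitz with a bounded constant;
- (b) $\|S-G\|\le w\le C\,\omega\circ S$;
- (c) $S$, $G$ and $w$ have bounded complexity on every ball $B(t,w(t)/C)$.

By (b), $w\le2Cw_0$, so $w$ tends to zero at the boundary of $\Omega$. If $w$ is locally $L$-Lipschitz, then $B(t,w(t)/(2L))$ therefore lies in $\Omega$, and $w$ takes values between $w(t)/2$ and $3w(t)/2$ on it. By a covering argument, (c) holds on these balls too.

**Lemma 4.6.** *If $\omega$ is resolved and $\varepsilon>0$, then $\omega$ is resolved by a triple with $w\le\varepsilon\,\omega\circ S$. The new bounds depend only on the old ones and on $\varepsilon$.*

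*Proof.* Let $(S,G,w)$ resolve $\omega$, with constant $C_0$ in (b). Let $L\ge1$ bound the local Lipschitz constants of $G,w,\omega,\mu$. Fix a small $\delta\in(0,1/(100L))$.

*Step 1: reparametrising one ball.* Let $h\colon B(0,3)\to B(0,1)$ be a continuous semialgebraic map from a ball in $\mathbb R^a$ to a ball in $\mathbb R^N$, and let $0<\beta<1$. We claim that there are $\beta'\in(0,1/2)$ and a continuous semialgebraic self-map $\psi$ of $B(0,3)$ such that $\psi=\mathrm{id}$ outside $B(0,2)$, $\|\psi-\mathrm{id}\|\le\beta$, and

$$\|h(\psi(t))-h(\psi(t'))\|\le\delta/4\quad\text{for }t,t'\in B(0,1)\text{ with }\|t-t'\|\le\beta' .$$

Moreover, $\beta'$ and a bound on the complexity of $\psi$ depend only on $\beta$, $\delta$ and the complexity of $h$.

To see this, cover the target by finitely many open balls of diameter $\delta/4$, and let $V_i$ be their preimages under $h$. Fix a partition of $B(0,3)$ into finitely many semialgebraic sets of diameter at most $\beta$. Apply Hardt's theorem to the family of all $h$ of the given complexity, compatibly with the $V_i$ and the partition.

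We obtain finitely many model open covers $(V_i^0)$. For each $h$, a homeomorphism $\psi_0$ of $B(0,3)$ of bounded complexity maps one of the models onto $(V_i)$ and preserves every set of the partition. In particular, $\|\psi_0-\mathrm{id}\|\le\beta$. Take $\beta'$ smaller than a Lebesgue number of every model, and put

$$\psi(t)=t+\min\{1,(2-\|t\|)_+\}\,(\psi_0(t)-t).$$

*Step 2: reparametrising $\Omega$.* Let $r=w/(100L)$, and take a maximal family of disjoint balls $B(t_\iota,r_\iota/10)$, where $r_\iota=r(t_\iota)$. As in a Whitney covering, the balls $B(t_\iota,r_\iota/2)$ cover $\Omega$, and each $B(t,w(t)/(2L))$ meets boundedly many of the balls $B(t_\iota,3r_\iota)$. Colour the latter with a bounded number $k$ of colours, so that balls of the same colour are disjoint.

Define $\psi_1,\dots,\psi_k\colon\Omega\to\Omega$ successively. On each ball $B(t_\iota,3r_\iota)$ of colour $i$, rescaled to radius $3$, let $\psi_i$ be given by Step 1 with $\beta=\beta_i$ and

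$$h=\frac{S\circ\psi_1\circ\dots\circ\psi_{i-1}-G(t_\iota)}{2w(t_\iota)} .$$

Elsewhere, let $\psi_i$ be the identity. Here $\|h\|\le1$ by (a) and (b), and $h$ has bounded complexity by (c). The resulting number $\beta_i'$ does not depend on $\beta_{i+1},\dots,\beta_k$. We may thus choose the $\beta_i$ to decrease so fast that:

- each $\psi_1\circ\dots\circ\psi_i$ moves every $t$ by at most $\delta w(t)$;
- each $\psi_{i+1}\circ\dots\circ\psi_k$ moves the points of a ball $B(t_\iota,3r_\iota)$ of colour $i$ by at most $\beta_i'r_\iota/4$.

Put $\phi=\psi_1\circ\dots\circ\psi_k$ and $u=S\circ\phi$. Suppose that $t$ lies in a ball $B(t_\iota,r_\iota/2)$ of colour $i$ and that $\|t'-t\|\le\beta_i'r_\iota/2$. The images of $t$ and $t'$ under $\psi_{i+1}\circ\dots\circ\psi_k$ lie in $B(t_\iota,r_\iota)$ and are at most $\beta_i'r_\iota$ apart. Hence, for some $\delta'\le1/(8L)$ with $1/\delta'$ bounded,

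$$\|u(t)-u(t')\|\le\delta w(t)\quad\text{whenever }\|t-t'\|\le\delta'w(t). \tag{4.4}$$

Also, $\phi$ and $u$ have bounded complexity on every ball $B(t,w(t)/(3L))$.

*Step 3: a new Lipschitz map.* For each coordinate $i$, put

$$G_i'(t)=\min\bigl\{u_i(t')+(4/\delta')\|t-t'\|\ :\ \|t'-t\|\le w(t)/(4L)\bigr\}.$$

On this ball $u$ varies by at most $4w(t)$, so the minimum is attained within distance $\delta'w(t)$ of $t$. Thus $G_i'$ is locally $(4/\delta')$-Lipschitz, and $|G_i'-u_i|\le\delta w$ by (4.4). Replace the first $m$ coordinates of $G'$ by $f$. Since $\pi\circ u=f\circ\phi$, we obtain $\|G'-u\|\le(\sqrt N+L)\delta w$.

*Step 4: a new lift.* Consider the locally closed set of all $(t,t',p,e)$ with

$$t'\in\Omega,\quad p\in M,\quad\pi p=f(t'),\quad\|t-t'\|\le e,\quad0<e\le\mu(p)/(6L^2).$$

The segment from $t'$ to $t$ lies in $\Omega$. Lift its image under $3f$ to $M=M_{3\pi}$, starting at $p$. The lifted path has length at most $3Le$, so $\mu\ge\mu(p)/2$ along it. By (4.1), it exists up to its endpoint. Lemma 4.2 now gives a continuous map $\Theta(t,t',p,e)\in M$ of bounded complexity with $\pi\Theta=f(t)$ and $\|\Theta-p\|<4Le$.

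We have $\mu(u(t))\ge\omega(u(t))\ge w(t)/(2C_0)$. So for $\delta\le1/(16L^2C_0)$ we can define

$$S'(t)=\Theta\bigl(t,\phi(t),u(t),\delta w(t)\bigr),\qquad w'=(\sqrt N+5L)\,\delta w .$$

Then $\|S'-G'\|\le w'$ and $\omega\circ S'\ge w/(2C_0)-4L^2\delta w\ge w/(4C_0)$. The triple $(S',G',w')$ satisfies (a) and (c) by construction. It remains to take $\delta$ so small that $4C_0(\sqrt N+5L)\delta\le\varepsilon$. ∎

### 4.5 Approaching a core

**Lemma 4.7.** *Let $A$ have bounded norm and $\ker A\subseteq\ker\pi$. Let $z$ be a core for $A$ and write $\rho=\rho_z$. Let $r_-\le r_+$ be consecutive functions from Lemma 4.4, and let $b>0$ be a controlled function on $\mathbb R^N$. Suppose that $\omega$ is resolved and that*

$$\omega\le b+\gamma_A\quad\text{and}\quad\omega\le b+\rho+r_+\circ A. \tag{4.5}$$

*Then $\omega'=\min\{\omega,\ b+\rho+r_-\circ A\}$ is resolved.*

*Proof.* Write $\hat q=z(Aq)$ and $h(q)=b(\hat q)+r_-(Aq)$. Let $L\ge1$ bound $\|A\|$ and the Lipschitz constants of $\mu$, $\omega$, $b$, $\rho$, $r_+\circ A$ and $h+2\rho$. Put

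$$\beta=L(1+L),\qquad\varepsilon=1/(100L\beta).$$

These numbers do not depend on the triple that resolves $\omega$. For $q\in\mathbb R^N$ and $e>0$, define a target radius, a new error and a new centre by

$$R=h(q)+2\bigl(\rho(q)-2\beta e\bigr)_+,\qquad e'=\min\Bigl\{e,\frac R{6\beta}\Bigr\},\qquad q'=\hat q+\frac{e'}e(q-\hat q).$$

Note that $R>r_-(Aq)$, that $\rho(q)\le R/2+2\beta e$, and that $\pi q'=\pi q$.

As functions of $(q,e)$, both $e'$ and $q'$ have bounded complexity and bounded Lipschitz constants. For $q'$, observe that $q'=q$ unless $R<6\beta e$. In that region $\|q-\hat q\|\le5\beta e$, and the gradient of $e'/e$ has norm at most $C/e$.

Let $B$ be the locally closed set of all $(p,q,e)$ with

$$p\in M_f,\quad\pi q=\pi p,\quad\|p-q\|\le e,\quad0<e\le\varepsilon\,\omega(p).$$

We will construct a continuous map $\Theta\colon B\to M$ with

$$\pi\Theta=\pi p,\qquad\|\Theta-q'\|<13\beta e',\qquad e'<4L\,\omega'(\Theta). \tag{4.6}$$

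This suffices. By Lemma 4.2, we may take $\Theta$ of bounded complexity. By Lemma 4.6, some triple $(S,G,w)$ that resolves $\omega$ takes values in $B$. Then

$$\bigl(\Theta(S,G,w),\ q'(G,w),\ 13\beta\,e'(G,w)\bigr)$$

resolves $\omega'$. Condition (c) is inherited because $e'\le e$.

*Construction of $\Theta$.* If $R\ge7\beta e$, put $\Theta=p$. Suppose that $R\le7\beta e$. Then $\rho(q)\le6\beta e$, $\|p-\hat q\|\le7\beta e$ and $b(\hat q)\le7\beta e$. Since $\rho(\hat q)=0$, it follows that $b(p)+\rho(p)\le21L\beta e$. On the other hand, $\mu(p)\ge\omega(p)\ge100L\beta e$. So (4.5) gives

$$\gamma_A(p)\ge79L\beta e\quad\text{and}\quad r_+(Aq)\ge78L\beta e .$$

Together with (4.1), this shows that

$$Q=M\cap\pi^{-1}(\pi p)\cap B(p,13\beta e)$$

is a compact subset of $M_A$. We move $p$ within $Q$ in two stages.

First, put $\chi=\min\{1,\,7-R/(\beta e)\}$. Starting at $p$, lift the segment from $Ap$ to $Ap+\chi A(q-p)$ to $M_A$. The value of $\pi$ is constant along the lifted path, because $\ker A\subseteq\ker\pi$ and $\pi q=\pi p$. The path has length at most $Le$. Its endpoint $p_1$ therefore satisfies

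$$\|p_1-q\|\le(1+L)e=\beta e/L .$$

If $R\ge6\beta e$, put $\Theta=p_1$.

Second, suppose that $R\le6\beta e$. Then $\chi=1$, so $Ap_1=Aq$ and

$$\rho(p_1)=\|p_1-\hat q\|\le R/2+3\beta e\le6\beta e .$$

If $\rho(p_1)\le R$, put $\Theta=p_1$. Otherwise, follow the field $-\nabla\rho/\|\nabla\rho\|^2$ on the manifold $M_A\cap A^{-1}(Aq)$ from $p_1$ for time $\rho(p_1)-R$, and let $\Theta$ be the endpoint. The trajectory stays in the part of this manifold where $R\le\rho\le6\beta e$. That part is a compact subset of $Q$. It contains no critical point, since $r_-(Aq)<R$ and $6\beta e<r_+(Aq)$. Hence the trajectory exists and depends continuously on the data. In both cases,

$$A\Theta=Aq\quad\text{and}\quad\rho(\Theta)=\min\{\rho(p_1),R\}.$$

The first stage does nothing when $R=7\beta e$, and the second does nothing when $R=6\beta e$. Thus $\Theta$ is continuous on $B$.

*Verification of (4.6).* If $R\ge6\beta e$, then $q'=q$, $e'=e$ and $\|\Theta-q\|\le\beta e/L$. Since $(h+2\rho)(q)\ge R$, we also get $(h+2\rho)(\Theta)\ge R-\beta e\ge e'$.

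If $R<6\beta e$, then $R=6\beta e'$, and both $\Theta$ and $q'$ lie within $6\beta e'$ of $\hat q$. Moreover, if $\rho(q)\le2\beta e$, then $h(\Theta)=h(q)=R\ge e'$. Otherwise $\rho(p_1)\ge\beta e$, so that $\rho(\Theta)\ge\min\{\beta e,R\}\ge e'$.

In all cases, therefore, $\|\Theta-q'\|\le12\beta e'$ and $(h+2\rho)(\Theta)\ge e'$. Finally,

$$h+2\rho\le3L\,(b+\rho+r_-\circ A)\quad\text{and}\quad\omega(\Theta)\ge\omega(p)-13L\beta e\ge e' .$$

Hence $e'\le3L\,\omega'(\Theta)$, which proves (4.6). ∎

### 4.6 Conclusion of the proof

Let $\mathcal A_m=\{3\pi\}$. Given $\mathcal A_j$, let $\mathcal A_{j+1}$ consist of the matrices $A'$ with $M_{A'}\ne\emptyset$ that Lemma 4.3 produces from the members of $\mathcal A_j$. The discarded matrices have $\gamma_{A'}=0$ on $M$. Each list has bounded length, and $\mathcal A_{N+1}$ is empty. Put $\Gamma_j=\max_{A\in\mathcal A_j}\gamma_A$, with $\Gamma_j=0$ if the list is empty.

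Fix $\eta>0$. We show by induction on $j$ that

$$\omega_j=\min\{\mu,\ \eta+\Gamma_j\}$$

is resolved, with bounds independent of $\eta$. Note that $\eta$ affects neither the complexity bounds nor the Lipschitz constants of the functions involved.

For $j=m$, we have $\Gamma_m=\operatorname{dist}(\cdot,\{\mu\le0\})\ge\mu/4$. Condition 2 and Lemma 4.2 give a lift $S=(f,s)$ of bounded complexity with $\|s-g\|<w_0$. Then $\mu\circ S>w_0$, so the triple $(S,(f,g),w_0)$ resolves $\omega_m$.

Suppose that $\omega_j$ is resolved, and start with $\omega=\omega_j$. Go through all $A\in\mathcal A_j$ and all cores $z$ that Lemma 4.3 gives for $A$. For each such pair put $b=\eta+\Gamma_j-\gamma_A>0$. By Lemma 4.4, the current function $\omega$ satisfies

$$\omega\le\eta+\Gamma_j=b+\gamma_A\le b+\rho_z+r_l\circ A .$$

We can therefore apply Lemma 4.7 with $r_+=r_l,r_{l-1},\dots,r_1$ in turn. After boundedly many applications in total, we have a resolved function $\omega\le\omega_j$ such that

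$$\omega\le\eta+\Gamma_j-\gamma_A+\rho_z\quad\text{for all pairs }(A,z).$$

At $p\in M$, choose $A\in\mathcal A_j$ with $\gamma_A(p)=\Gamma_j(p)$. (If $\mathcal A_j$ is empty, then $\omega_{j+1}=\omega_j$ and there is nothing to prove.) Lemma 4.3 gives

$$\omega(p)\le\eta+\min\Bigl\{\gamma_A(p),\ \min_z\rho_z(p)\Bigr\}\le\eta+C\,\Gamma_{j+1}(p).$$

Thus $\omega\le C\omega_{j+1}$ on $M\cap\{\mu>0\}$, and any triple that resolves $\omega$ also resolves $\omega_{j+1}$. This completes the induction.

For $j=N+1$, we conclude that $\min\{\mu,\eta\}$ is resolved. So for every $\eta>0$ there are a lift $S_\eta$ with $\mu\circ S_\eta>0$ and a locally $C$-Lipschitz map $G_\eta$ with $\|S_\eta-G_\eta\|\le C\eta$, where $C$ depends only on $\Delta$. The inequality $\mu\circ S_\eta>0$ makes these maps locally uniformly bounded as $\eta\to0$.

By the Arzelà–Ascoli theorem, along a sequence $\eta\to0$ both maps converge to a locally $C$-Lipschitz map $(f,s)$. The graph of $s$ lies in $\mathcal T$, because $\mathcal T$ is closed in $\Omega\times\mathbb R^n$. Undoing the rescaling gives the constant $CKL$. ∎

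## 5 Problems whose refinements are all ill-conditioned

We now show that Theorem 1.1 needs its algebraic hypothesis and that its constant cannot be small. The argument is the classical comparison of curvature with holonomy. It uses a map familiar from the lattice model of Qi, Wu and Zhang [16].

Let $\mathbf n(t)$, for $t\in\mathbb R^2$, be the unit vector in the direction of

$$(\sin t_1,\ \sin t_2,\ 1+\cos t_1+\cos t_2).$$

This vector has squared norm $1+2(1+\cos t_1)(1+\cos t_2)\ge1$, and its two partial derivatives are unit vectors. Hence $\|D\mathbf n\|\le\sqrt2$. Modulo $2\pi$, the only preimage of $(0,0,-1)$ is the regular point $(\pi,\pi)$. So $\mathbf n$ has degree $\pm1$ as a map from the torus to the sphere.

**Lemma 5.1.** *Let $J$ be a positive integer, and let $e$ be a smooth unit vector field on $[-\pi J,\pi J]^2$ with values in $\mathbb R^3$ and $e\perp\mathbf n$. Then $\max\|De\|\ge J/2$.*

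*Proof.* The exterior derivative of the form $\alpha=\langle de,\mathbf n\times e\rangle$ is, up to sign, the pullback by $\mathbf n$ of the area form of the sphere. The square consists of $J^2$ periods and has perimeter $8\pi J$. By Stokes' theorem,

$$4\pi J^2=\Bigl|\oint\alpha\Bigr|\le8\pi J\max\|De\| .\qquad∎$$

**Proposition 5.2.** *Consider the analytic system $\|y\|^2=1$, $\langle\mathbf n(x),y\rangle=0$ on $\mathbb R^2\times\mathbb R^3$. At every solution, its derivative with respect to $y$ is surjective and $\kappa_\star\le\sqrt2$. It has refinements on $\mathbb R^2$, but each of them has unbounded condition number.*

*Proof.* The gradients $2y$ and $\mathbf n(x)$ are orthogonal and nonzero. The least-norm response to $\dot x$ is $\dot y=-\langle D\mathbf n\,\dot x,y\rangle\,\mathbf n$, so $\kappa_\star\le\sqrt2$. Integrating this equation along rays gives a refinement. Lemma 5.1 applies to every refinement and every $J$. ∎

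Repeated powering fits exponentially many periods of this example into a polynomial system.

**Proposition 5.3.** *Let $d\ge2$ and $l\ge1$. There is a polynomial system of degree $d$ with $2$ inputs and $4l+7$ unknowns that is solvable for every input and has the following properties. At every solution, $\partial F/\partial y$ is surjective and $\kappa_\star\le4$. Every refinement on $\{\|x\|<2\}$ satisfies $\sup\kappa[H]\ge d^{\,l}/6$.*

*Proof.* Put $Q=d^{\,l}$. The unknowns are $v\in\mathbb R^3$ and $u_{i,0},\dots,u_{i,l}\in\mathbb C\cong\mathbb R^2$ for $i=1,2$. With $\zeta_i=Qu_{i,l}$ and $\mathrm i=\sqrt{-1}$, the equations are

$$(1-\mathrm ix_i)\,Qu_{i,0}=1+\mathrm ix_i,\qquad Qu_{i,j+1}=(Qu_{i,j})^d\quad(0\le j<l),$$

$$\|Qv\|^2=1,\qquad\bigl\langle(\operatorname{Im}\zeta_1,\ \operatorname{Im}\zeta_2,\ 1+\operatorname{Re}\zeta_1+\operatorname{Re}\zeta_2),\ v\bigr\rangle=0 .$$

Let $\theta_i=2\arctan x_i$. The solutions have $u_{i,j}=\exp(\mathrm i\,d^{\,j}\theta_i)/Q$, and $v$ is any vector of norm $1/Q$ orthogonal to $\mathbf n(Q\theta)$. The derivative with respect to the unknowns is block triangular with surjective diagonal blocks. The least-norm response to $\dot x$ satisfies

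$$\|\dot u\|^2+\|\dot v\|^2\le\bigl(\tfrac43+2\bigr)\|\dot\theta\|^2\le16\|\dot x\|^2 ,$$

so $\kappa_\star\le4$.

Given a refinement, define $e(t)=Q\,v(x(t))$ on $[-\pi Q/2,\pi Q/2]^2$, where $x_i(t)=\tan(t_i/(2Q))$. On this square $x(t)\in[-1,1]^2$ and $\|Dx\|\le1/Q$, so $\|De\|\le\sup\kappa[H]$. Also, $e(t)$ is a unit vector orthogonal to $\mathbf n(t)$. Apply Lemma 5.1 with $J=\lfloor Q/2\rfloor\ge Q/3$. ∎

In these two examples the latent condition number is small and the input space is contractible, yet every way of making the solution unique and smooth is ill-conditioned somewhere. No particular added constraint is at fault. Theorem 1.1 shows that, for polynomial systems, this unavoidable loss is bounded in terms of the degree and the dimensions. We do not know whether the optimal constant $C(m,n,d)$ is at most singly exponential in $m$ and $n$.

## References

[1] J. Azzam and R. Schul. Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps. *Geom. Funct. Anal.* 22, 2012.

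[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[4] P. Bürgisser and F. Cucker. *Condition*. Springer, 2013.

[5] J. Demmel. On condition numbers and the distance to the nearest ill-posed problem. *Numer. Math.* 51, 1987.

[6] N. Dewaele. Which variables of a numerical problem cause ill-conditioning? arXiv:2503.20437, 2025.

[7] N. Dewaele and N. Vannieuwenhoven. Which constraints of a numerical problem cause ill-conditioning? arXiv:2305.11547, 2023.

[8] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*, 2nd edition. Springer, 2014.

[9] O. Gutú. On global inverse and implicit functions. arXiv:1508.07028, 2015.

[10] J. Hadamard. Sur les transformations ponctuelles. *Bull. Soc. Math. France* 34, 1906.

[11] I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.* 20, 2018.

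[12] B. Kocel-Cynk. Definable stratification satisfying the Whitney property with exponent 1. *Ann. Polon. Math.* 92:155–162, 2007.

[13] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. In *Singularity Theory and Its Applications*, Adv. Stud. Pure Math. 43, 2006.

[14] T. Ohmoto and M. Shiota. $C^1$-triangulations of semialgebraic sets. *J. Topol.* 10, 2017.

[15] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

[16] X.-L. Qi, Y.-S. Wu and S.-C. Zhang. Topological quantization of the spin Hall effect in two-dimensional paramagnetic semiconductors. *Phys. Rev. B* 74, 085308, 2006.

[17] P. J. Rabier. Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds. *Ann. of Math.* 146, 1997.

[18] T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Trans. Automat. Control* 33, 1988.

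[19] G. Valette. Lipschitz triangulations. *Illinois J. Math.* 49:953–979, 2005.

[20] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
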